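\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Y}{\overline{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{A short proof of model robustness for standardization\\ in stepped wedge cluster randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stepped wedge cluster randomized trials (SW-CRTs) are usually analyzed with regression models that may be wrong. The main result of \citet{fang} states that their standardization estimator is consistent and asymptotically normal whatever the working function, and that the conditional mean outcome is the most efficient working function in each period. In this article, we derive these three statements from one exact identity. Adding a constant to the working function does not change the estimator, so its weighted residuals may be taken to have mean zero. The estimation error is then a combination of centered averages, and the proof needs only the classical limit theorems for independent and identically distributed variables and iterated expectation. It covers fixed numbers of clusters per sequence and gives the asymptotic variance. The efficiency statement needs a condition on the weights, which holds automatically for three of the four standard estimands. We show that the statement can fail for the fourth, and find the optimal working function for arbitrary weights.
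\end{abstract}

\noindent\textbf{Keywords:} augmented estimator; central limit theorem; covariate adjustment; informative cluster size; staggered rollout.

\section{Introduction}

In a stepped wedge cluster randomized trial (SW-CRT), every cluster eventually receives the intervention, and randomization decides when it starts \citep{hussey}. If cluster sizes are associated with treatment effects, averages over individuals and averages over clusters answer different questions \citep{kahan}. \citet{chen} therefore defined a class of weighted estimands for SW-CRTs. \citet{fang} gave super-population versions and, extending the parallel-arm method of \citet{li2025}, estimated them by standardizing the predictions of a working regression model.

The main result of \citet[Section 3.1]{fang} has three parts: consistency for any working function, asymptotic normality for any working function, and optimality of the conditional mean in each period. Their Web Appendix C obtains consistency by taking limits term by term, separately for correct and incorrect models. It contains no argument for normality. Their Web Appendix D starts from a stated class of influence functions and applies the projection theory of \citet{tsiatis}. A complete proof has to handle two features of the problem. The estimator is a randomly weighted average of ratios with different random denominators, and the assignments are dependent because the number of treated clusters in each period is fixed.

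Related limit theorems are available in several settings. \citet{chen} treated linear working models and finite-population estimands in SW-CRTs, using the finite-population central limit theorem of \citet{liding}. \citet{su} and \citet{bugni2022} studied parallel-arm cluster trials with informative sizes. The closest result in form is Theorem 1 of \citet{bannick}, which concerns one period and unit weights, and uses empirical process theory to allow nonparametric fits under covariate-adaptive randomization. More recently, \citet{liu} built a Bayesian procedure on the estimator of \citet{fang}, and \citet{lyu} studied other covariate-adjusted estimators for SW-CRTs.

In this article, we recenter the working function before taking any limit. Each random denominator then multiplies an average of mean-zero terms, so only its probability limit matters. The terms also have mean zero within each treatment sequence, so fixing the sequence sizes requires no correction. As a result, the proof has no case distinction between correct and incorrect models, no Taylor expansion of the ratios, no limit theorem for sampling without replacement, and no semiparametric theory. It consists of Section \ref{sec:center} and Appendices \ref{app:limit} and \ref{app:opt}. The other results explain the hypotheses and extend the theorem to fitted models.

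The individual devices are known, and our contribution is to combine them for this estimator. Writing the error of a ratio as a centered sum over its denominator is classical in survey sampling \citep[Chapter 6]{cochran}. Mean-zero residuals are the population analogue of the prediction unbiasedness of \citet{guo}. Conditioning on the assignments to recover independent samples is used by \citet{bugni2018} and \citet{bannick}, and the orthogonality behind optimal augmentation goes back to \citet{robins}.

\section{Formalizing the design, the estimands and the estimator}

\subsection{Notation and assumptions}

There are $I$ clusters and a fixed number $J\ge3$ of periods. Cluster $i$ adopts the intervention in period $A_i\in\{2,\dots,J\}$, and $Z_{ij}=\I(A_i\le j)$ is its treatment in period $j$. Cell $(i,j)$ has size $N_{ij}$ and baseline covariates $\underline{\bm X}_{ij}$, which we collect in $B_{ij}=(\underline{\bm X}_{ij},N_{ij})$. Its members have potential outcomes $Y_{ijk}(z)$ for $z\in\{0,1\}$ and weights $\omega_{ijk}>0$. Put
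\[
\omega_{ij}=\sum_{k=1}^{N_{ij}}\omega_{ijk},\qquad
\Y_{ij}(z)=\frac1{\omega_{ij}}\sum_{k=1}^{N_{ij}}\omega_{ijk}Y_{ijk}(z),\qquad
\omega_j=\sum_{i=1}^I\omega_{ij}.
\]
Let $D_i$ contain the sizes, covariates, weights and potential outcomes of cluster $i$ in all periods. The following assumptions express the setting of \citet{fang}.

\begin{assumption}[Super-population]\label{as:iid}
The $D_i$ are independent and identically distributed (i.i.d.), with a law that does not depend on $I$. The observed mean is $\Y_{ij}=\Y_{ij}(Z_{ij})$.
\end{assumption}

\begin{assumption}[Staggered randomization]\label{as:rand}
The vector $(A_1,\dots,A_I)$ is drawn independently of $(D_1,\dots,D_I)$, uniformly among the schedules that treat a prescribed number $I_j$ of clusters in each period $j$. As $I\to\infty$, $I_j/I\to e_j\in(0,1)$ for $2\le j\le J-1$.
\end{assumption}

Dependence within a cluster is unrestricted, so informative sizes and closed cohorts are included. We write $\pi_j(1)=e_j$ and $\pi_j(0)=1-e_j$. The letter $A$ without a subscript denotes a variable in $\{2,\dots,J\}$ that is independent of the $D_i$ and has $\Pr(A\le j)=e_j$ for $2\le j\le J-1$.

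\subsection{Weighted estimands and their augmented estimator}

Fix a nonempty set $\cS\subseteq\{2,\dots,J-1\}$. All sums over $j$ or $l$ run over $\cS$. The full set gives the overall effect and $\cS=\{j\}$ gives the effect in period $j$, so one argument covers both. For a contrast function $f$, the estimand is
\[
\tau=f\{\mu(1),\mu(0)\},\qquad
\mu(z)=\frac1w\sum_j\E[\omega_{ij}\Y_{ij}(z)],\qquad
w=\sum_j\E[\omega_{ij}].
\]
Table \ref{tab:weights} lists the four standard weights. Given measurable working functions $m=(m_{zj})$, the estimator of \citet{fang} is $\widehat\tau=f\{\widehat\mu(1),\widehat\mu(0)\}$, where $\widehat\mu(z)=\sum_j\omega_j\widehat\mu_j(z)/\sum_j\omega_j$ and
\begin{equation}\label{eq:est}
\widehat\mu_j(z)=\frac{\sum_i\omega_{ij}m_{zj}(B_{ij})}{\omega_j}
+\frac{\sum_i\omega_{ij}\I(Z_{ij}=z)\{\Y_{ij}-m_{zj}(B_{ij})\}}{\sum_i\omega_{ij}\I(Z_{ij}=z)}.
\end{equation}
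The denominators are positive for all large $I$. The choice $m=0$ gives the unadjusted estimator. For $q\in\{1,2\}$, we say that condition $(\mathrm M_q)$ holds if $\omega_{ij}$, $\omega_{ij}\Y_{ij}(z)$ and $\omega_{ij}m_{zj}(B_{ij})$ have finite $q$th moments for all $j\in\cS$ and both $z$.

\begin{table}[ht]
\centering
\caption{Weights for the four average treatment effects of \citet{fang}. A common factor $1/I$, which cancels, is omitted from the v-iATE weight.}
\label{tab:weights}
\smallskip
\begin{tabular}{lll}
\toprule
Estimand & $\omega_{ij}$ & Function of $B_{ij}$?\\
\midrule
Horizontal individual (h-iATE) & $N_{ij}$ & Yes\\
Horizontal cluster (h-cATE) & $N_{ij}/\sum_{s=2}^{J-1}N_{is}$ & If $B_{ij}$ determines the total size\\
Vertical individual (v-iATE) & $N_{ij}/\E[N_{ij}]$ & Yes\\
Vertical cluster (v-cATE) & $1$ & Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Model robustness through recentering}

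Assumptions \ref{as:iid} and \ref{as:rand} are in force from now on.

\subsection{Recentering the working function}\label{sec:center}

Adding a constant $c$ to $m_{zj}$ raises the first term of \eqref{eq:est} by $c$ and lowers the second by $c$. The estimator is unchanged, so we may analyze it with whichever constant is convenient, even an unknown one. Under $(\mathrm M_1)$, take $c_{zj}=\E[\omega_{ij}\{\Y_{ij}(z)-m_{zj}(B_{ij})\}]/\E[\omega_{ij}]$. Then both
\[
R_{ij}(z)=\omega_{ij}\{\Y_{ij}(z)-m_{zj}(B_{ij})-c_{zj}\}
\quad\text{and}\quad
U_i(z)=\sum_j\omega_{ij}\{\Y_{ij}(z)-\mu(z)\}
\]
are mean-zero functions of $D_i$, however poor the working model is.

Let $\widehat\pi_j(z)=\sum_i\omega_{ij}\I(Z_{ij}=z)/\omega_j$ and $\widehat w=\sum_j\omega_j/I$. With $m_{zj}+c_{zj}$ in place of $m_{zj}$, equation \eqref{eq:est} reads
\[
\omega_j\widehat\mu_j(z)=\sum_i\{\omega_{ij}\Y_{ij}(z)-R_{ij}(z)\}+\frac1{\widehat\pi_j(z)}\sum_i\I(Z_{ij}=z)R_{ij}(z).
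\]
Summing over $j$, subtracting $\mu(z)\sum_j\omega_j$ and dividing by $I$ gives the exact identity
\begin{equation}\label{eq:key}
\widehat w\,\{\widehat\mu(z)-\mu(z)\}
=\underbrace{\frac1I\sum_i\Big\{U_i(z)-\sum_jR_{ij}(z)\Big\}}_{\text{centered average}}
+\sum_j\frac1{\widehat\pi_j(z)}\,
\underbrace{\frac1I\sum_i\I(Z_{ij}=z)R_{ij}(z)}_{\text{centered average}} .
\end{equation}
Every summand in the marked averages has mean zero given the assignments.

\subsection{Establishing consistency, normality and optimality}

Replacing $\widehat w$ and $\widehat\pi_j(z)$ in \eqref{eq:key} by $w$ and $\pi_j(z)$ leads to the functions
\begin{equation}\label{eq:psi}
\psi_z(a,D_i)=\frac1w\Big\{U_i(z)+\sum_j\xi_{zj}(a)R_{ij}(z)\Big\},
\end{equation}
where $\xi_{1j}(a)=\I(a\le j)/e_j-1$ and $\xi_{0j}(a)=\I(a>j)/(1-e_j)-1$. Write $\bm\psi$, $\bm\mu$ and $\widehat{\bm\mu}$ for the vectors with components $z=1,0$, and put $\Sigma(m)=\Var\{\bm\psi(A,D_i)\}$. For integrable outcomes, the conditional mean is
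\[
m^*_{zj}(B_{ij})=\E[\Y_{ij}(z)\mid B_{ij}]=\E[\Y_{ij}\mid Z_{ij}=z,B_{ij}],
\]
where the second equality holds because $Z_{ij}$ is independent of $D_i$.

\begin{theorem}\label{thm:main}
Let $m$ be any collection of working functions.
\begin{enumerate}
\item[(a)] Under $(\mathrm M_1)$, $\widehat{\bm\mu}\pto\bm\mu$. If $f$ is continuous at $\bm\mu$, then $\widehat\tau\pto\tau$.
\item[(b)] Under $(\mathrm M_2)$,
\[
\sqrt I(\widehat{\bm\mu}-\bm\mu)=\frac1{\sqrt I}\sum_i\bm\psi(A_i,D_i)+o_p(1)\dto\mathcal N\{0,\Sigma(m)\}.
\]
If $f$ is differentiable at $\bm\mu$ with gradient $\nabla f=(f_1,f_0)^\top$, then $\sqrt I(\widehat\tau-\tau)\dto\mathcal N\{0,\sigma^2(m)\}$, where $\sigma^2(m)=\nabla f^\top\Sigma(m)\nabla f$.
\item[(c)] Assume $(\mathrm M_2)$, and let $\cS=\{j\}$ with $\omega_{ij}$ a function of $B_{ij}$. Then $m^*$ satisfies $(\mathrm M_2)$ and $\Sigma(m)-\Sigma(m^*)$ is positive semidefinite, so $\sigma^2(m^*)\le\sigma^2(m)$ for every such $f$. More generally, this holds for any $\cS$ and any weights such that
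\begin{equation}\label{eq:cond}
\E[\Y_{ij}(z)\mid\cF_i]=m^*_{zj}(B_{ij})\qquad(j\in\cS,\ z=0,1),
\end{equation}
where $\cF_i$ is generated by $(B_{il},\omega_{il})_{l\in\cS}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Appendix \ref{app:limit}, and part (c) in Appendix \ref{app:opt}. For one period and unit weights, \eqref{eq:psi} is the influence function in Theorem 1 of \citet{bannick}.

The variance is explicit. Put $Q_{ij}=f_1R_{ij}(1)/e_j-f_0R_{ij}(0)/(1-e_j)$, so that
\[
w\,\nabla f^\top\bm\psi(A,D_i)=f_1U_i(1)+f_0U_i(0)+\sum_j\{\I(A\le j)-e_j\}Q_{ij}.
\]
Since $A$ is independent of $D_i$,
\begin{equation}\label{eq:var}
w^2\sigma^2(m)=\E\big[\{f_1U_i(1)+f_0U_i(0)\}^2\big]+\sum_{j,l}\{\min(e_j,e_l)-e_je_l\}\,\E[Q_{ij}Q_{il}].
\end{equation}

\begin{remark}[The moment conditions]
\citet{fang} leave moments implicit, but some condition is needed. If $\omega_{ij}=1$, the outcomes are zero and $m_{1j}(B_{ij})$ is standard Cauchy, then $\widehat\mu_j(1)$ is Cauchy with scale $2(1-I_j/I)$ and is inconsistent.
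\end{remark}

\begin{remark}[Estimated weights for the v-iATE]
If the unknown $\E[N_{ij}]$ in Table \ref{tab:weights} is replaced by its sample mean, $\widehat{\bm\mu}$ becomes the simple average of the single-period estimators with weights $N_{ij}$. Theorem \ref{thm:main} applies to each of them. Their average is therefore consistent for the v-iATE means. Averaging the expansions in (b) and applying Lemma \ref{lem:group} of Appendix \ref{app:limit} shows that it is also asymptotically normal.
\end{remark}

\subsection{Choosing the working function under general weights}

Theorem \ref{thm:main}(c) gives the period-wise optimality stated by \citet{fang} for the h-iATE, v-iATE and v-cATE. It also gives it for the h-cATE in a closed cohort, or when the total cluster size is among the covariates. Without some such condition the statement is false: in Example \ref{ex:one} of Appendix \ref{app:general}, another working function lowers the variance for the h-cATE by $36\%$. The next result settles the single-period problem for all weights.

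\begin{proposition}\label{prop:general}
Let $\cS=\{j\}$, and let $\omega_{ij}$ and $\omega_{ij}\Y_{ij}(z)$ be square integrable. Put $u=\E[\omega_{ij}\mid B_{ij}]$, $v=\E[\omega_{ij}^2\mid B_{ij}]$, $s_z=\E[\omega_{ij}^2\Y_{ij}(z)\mid B_{ij}]$, and
\[
m^\circ_{zj}(B_{ij})=\frac{s_z-\lambda_zu}{v},\qquad
\lambda_z=\frac{\E[us_z/v]-\E[\omega_{ij}\Y_{ij}(z)]}{\E[u^2/v]}.
\]
Then $m^\circ$ satisfies $(\mathrm M_2)$, and $\Sigma(m)-\Sigma(m^\circ)$ is positive semidefinite for every $m$ satisfying $(\mathrm M_2)$. The difference is zero if and only if $m_{zj}(B_{ij})-m^\circ_{zj}(B_{ij})$ is almost surely constant for both $z$.
\end{proposition}

The proof is in Appendix \ref{app:general}. If $\omega_{ij}$ is a function of $B_{ij}$, then $\lambda_z=0$ and $m^\circ=m^*$. In general, $m^\circ$ is a constrained least squares fit with squared weights, in the spirit of \citet{rubin}. The restriction of the optimality statement to one period at a time also matters. Example \ref{ex:two} shows that without \eqref{eq:cond}, $m^*$ need not minimize the variance of the overall estimator, even with unit weights.

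\subsection{Fitting the working model from the trial data}

As in the proofs of \citet{fang}, the working function in Theorem \ref{thm:main} is fixed. Their mixed models and marginal models give functions $m_{zj}(\cdot\,;\beta)$ with an estimated finite-dimensional parameter. The standard argument for a nuisance parameter with zero limiting derivative \citep{randles} covers this case, and we give it in Appendix \ref{app:fit}.

\begin{proposition}\label{prop:fit}
Let $\widehat\beta\pto\beta_0$, and let $m(\cdot\,;\beta_0)$ satisfy $(\mathrm M_1)$. Suppose that each $m_{zj}(b;\beta)$ is continuously differentiable in $\beta$ on a ball $K$ centered at $\beta_0$, with gradient $\dot m_{zj}$ satisfying $\E[\omega_{ij}\sup_{\beta\in K}\|\dot m_{zj}(B_{ij};\beta)\|]<\infty$. Then using $\widehat\beta$ in place of $\beta_0$ changes $\widehat{\bm\mu}$ by $o_p(1)\|\widehat\beta-\beta_0\|$. Hence Theorem \ref{thm:main}(a) holds for the fitted estimator. So does (b), with $m=m(\cdot\,;\beta_0)$, if $(\mathrm M_2)$ holds and $\widehat\beta-\beta_0=O_p(I^{-1/2})$.
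\end{proposition}

\begin{remark}[Unrestricted fitting]
The model may be misspecified and $\widehat\beta$ may use all $J$ periods, but the fitting procedure cannot be arbitrary. Let $\omega_{ij}=\Y_{ij}(1)=1$, let the $B_{ij}$ be almost surely distinct, and take for $m_{1j}$ the indicator of the set $\{B_{ij}:Z_{ij}=1\}$. Then $\widehat\mu_j(1)=I_j/I\to e_j$, whereas the target is $1$.
\end{remark}

\section{Discussion}

In this article, we obtained the main result of \citet{fang} from identity \eqref{eq:key}. The identity explains the robustness: every working model gives the same estimator as one that is correct on average. It also shows that the working model affects the limit law only through its recentered residuals.

The design enters the limit argument only through Lemma \ref{lem:group}. If the $A_i$ are instead i.i.d.\ copies of $A$, that lemma is just the classical law of large numbers and central limit theorem, and Theorem \ref{thm:main} holds with the same variance. The proof also applies to longitudinal parallel-arm and crossover trials, with $A_i$ labeling the treatment sequence and $\I(a\le j)$ replaced by the treatment of sequence $a$ in period $j$. We have not studied stratified randomization, nonparametric fits, or the jackknife variance estimator.

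\begin{thebibliography}{99}
\small

\bibitem[Bannick et al.(2023)]{bannick}
Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y., \& Ye, T. (2023). A general form of covariate adjustment in randomized clinical trials. arXiv:2306.10213.

\bibitem[Bugni et al.(2018)]{bugni2018}
Bugni, F. A., Canay, I. A., \& Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. \emph{Journal of the American Statistical Association}, 113, 1784--1796.

\bibitem[Bugni et al.(2022)]{bugni2022}
Bugni, F. A., Canay, I. A., Shaikh, A. M., \& Tabord-Meehan, M. (2022). Inference for cluster randomized experiments with non-ignorable cluster sizes. arXiv:2204.08356.

\bibitem[Chen and Li(2025)]{chen}
Chen, X., \& Li, F. (2025). Model-assisted analysis of covariance estimators for stepped wedge cluster randomized experiments. \emph{Scandinavian Journal of Statistics}. arXiv:2306.11267.

\bibitem[Cochran(1977)]{cochran}
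Cochran, W. G. (1977). \emph{Sampling Techniques} (3rd ed.). Wiley.

\bibitem[Fang et al.(2025)]{fang}
Fang, X., Wang, X., Heagerty, P. J., Wang, B., \& Li, F. (2025). Model-robust standardization in stepped wedge cluster randomized trials. arXiv:2507.17190 (revised 2026).

\bibitem[Guo and Basse(2023)]{guo}
Guo, K., \& Basse, G. (2023). The generalized Oaxaca--Blinder estimator. \emph{Journal of the American Statistical Association}, 118, 524--536.

\bibitem[Hussey and Hughes(2007)]{hussey}
Hussey, M. A., \& Hughes, J. P. (2007). Design and analysis of stepped wedge cluster randomized trials. \emph{Contemporary Clinical Trials}, 28, 182--191.

\bibitem[Kahan et al.(2023)]{kahan}
Kahan, B. C., Li, F., Copas, A. J., \& Harhay, M. O. (2023). Estimands in cluster-randomized trials: Choosing analyses that answer the right question. \emph{International Journal of Epidemiology}, 52, 107--118.

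\bibitem[Li et al.(2025)]{li2025}
Li, F., Tong, J., Fang, X., Cheng, C., Kahan, B. C., \& Wang, B. (2025). Model-robust standardization in cluster-randomized trials. \emph{Statistics in Medicine}.

\bibitem[Li and Ding(2017)]{liding}
Li, X., \& Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association}, 112, 1759--1769.

\bibitem[Liu et al.(2026)]{liu}
Liu, R., Ohnishi, Y., Fang, X., Daniels, M. J., \& Li, F. (2026). Calibrated Bayesian inference for overall and subgroup-specific causal effects in stepped-wedge cluster-randomized trials. arXiv:2610.20858.

\bibitem[Lyu and Wang(2026)]{lyu}
Lyu, L., \& Wang, B. (2026). Improving precision in stepped-wedge designs with machine learning and quadratic inference functions. arXiv:2602.10348.

\bibitem[Randles(1982)]{randles}
Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Annals of Statistics}, 10, 462--474.

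\bibitem[Robins et al.(1994)]{robins}
Robins, J. M., Rotnitzky, A., \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem[Rubin and van der Laan(2008)]{rubin}
Rubin, D. B., \& van der Laan, M. J. (2008). Empirical efficiency maximization: Improved locally efficient covariate adjustment in randomized experiments and survival analysis. \emph{International Journal of Biostatistics}, 4(1).

\bibitem[Su and Ding(2021)]{su}
Su, F., \& Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. \emph{Journal of the Royal Statistical Society, Series B}, 83, 994--1015.

\bibitem[Tsiatis(2006)]{tsiatis}
Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

\end{thebibliography}

\appendix

\section{Proof of consistency and asymptotic normality}\label{app:limit}

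\begin{lemma}\label{lem:group}
Let $h(a,D_1)$ be an integrable random vector for each $a\in\{2,\dots,J\}$. Then $I^{-1}\sum_ih(A_i,D_i)\pto\E[h(A,D_1)]$. If each $h(a,D_1)$ is square integrable with mean zero, then also $I^{-1/2}\sum_ih(A_i,D_i)\dto\mathcal N[0,\Var\{h(A,D_1)\}]$.
\end{lemma}

\begin{proof}
The number $n_a$ of clusters with $A_i=a$ is fixed, and $n_a/I\to p_a=\Pr(A=a)$. Given the assignments, the $J-1$ sums $T_a=\sum_{i:A_i=a}h(a,D_i)$ are independent, and $T_a$ is a sum of $n_a$ i.i.d.\ copies of $h(a,D_1)$. This law is the same for every assignment, so it is also the unconditional law. The classical theorems give $T_a/I\pto p_a\E[h(a,D_1)]$ and, in the centered case, $T_a/\sqrt I\dto\mathcal N[0,p_a\Var\{h(a,D_1)\}]$. (If $p_a=0$, both limits follow from Markov's inequality.) Now sum over $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Under $(\mathrm M_1)$, Lemma \ref{lem:group} gives $\widehat w\pto w>0$ and $\widehat\pi_j(z)\pto\pi_j(z)>0$, and shows that each marked average in \eqref{eq:key} is $o_p(1)$. Hence $\widehat{\bm\mu}\pto\bm\mu$.

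Under $(\mathrm M_2)$, the lemma shows that these averages are $O_p(I^{-1/2})$. Replacing $\widehat w$ and $\widehat\pi_j(z)$ by their limits therefore makes an error of $o_p(I^{-1/2})$, which is the expansion in (b). Since $\E[\bm\psi(a,D_1)]=0$ for every $a$, the lemma with $h=\bm\psi$ gives the normal limit. The statements about $\widehat\tau=f(\widehat{\bm\mu})$ follow from the continuity or differentiability of $f$ at $\bm\mu$.
\end{proof}

\section{Proof of the optimality of the conditional mean}\label{app:opt}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
If $\cS=\{j\}$ and $\omega_{ij}$ is a function of $B_{ij}$, then \eqref{eq:cond} is the definition of $m^*$. So assume \eqref{eq:cond}, and mark quantities built from $m^*$ with a star. Then $\omega_{ij}m^*_{zj}(B_{ij})=\E[\omega_{ij}\Y_{ij}(z)\mid\cF_i]$ is square integrable, $c^*_{zj}=0$, and $\E[R^*_{ij}(z)\mid\cF_i]=0$. The outcome cancels in $G_{il}(z')=R_{il}(z')-R^*_{il}(z')$, so this difference is $\cF_i$-measurable and
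\begin{equation}\label{eq:orth}
\E[R^*_{ij}(z)G_{il}(z')]=0\qquad\text{for all }j,l,z,z'.
\end{equation}
Evaluate $\bm\psi$ and $\bm\psi^*$ at $(A,D_i)$. We have $\psi_{z'}-\psi^*_{z'}=w^{-1}\sum_l\xi_{z'l}(A)G_{il}(z')$, and $A$ is independent of $D_i$. Therefore
\begin{align*}
w^2\,\E[\psi^*_z(\psi_{z'}-\psi^*_{z'})]
={}&\sum_l\E[\xi_{z'l}(A)]\,\E[U_i(z)G_{il}(z')]\\
&+\sum_{j,l}\E[\xi_{zj}(A)\xi_{z'l}(A)]\,\E[R^*_{ij}(z)G_{il}(z')].
\end{align*}
The first sum vanishes because $\E[\xi_{z'l}(A)]=0$, and the second by \eqref{eq:orth}. Hence
\begin{equation}\label{eq:pyth}
\Sigma(m)=\Sigma(m^*)+\Var(\bm\psi-\bm\psi^*),
\end{equation}
and the last term is positive semidefinite.
\end{proof}

\section{Proof of Proposition \ref{prop:general} and two counterexamples}\label{app:general}

\begin{proof}
The conditional Cauchy--Schwarz inequality gives $u^2\le v$ and $s_z^2\le v\,\E[\omega_{ij}^2\Y_{ij}(z)^2\mid B_{ij}]$. Thus $\omega_{ij}u/v$ and $\omega_{ij}s_z/v$ are square integrable, $\lambda_z$ is finite, and $m^\circ$ satisfies $(\mathrm M_2)$. By the choice of $\lambda_z$, the residual $R^\circ_{ij}(z)=\omega_{ij}\{\Y_{ij}(z)-m^\circ_{zj}(B_{ij})\}$ already has mean zero. Hence $R_{ij}(z')-R^\circ_{ij}(z')=\omega_{ij}d_{z'}$, where $d_{z'}=m^\circ_{z'j}(B_{ij})-m_{z'j}(B_{ij})-c_{z'j}$ satisfies $\E[\omega_{ij}d_{z'}]=0$. Conditioning on $B_{ij}$ gives
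\[
\E[R^\circ_{ij}(z)\,\omega_{ij}d_{z'}]=\E[\{s_z-v\,m^\circ_{zj}(B_{ij})\}d_{z'}]=\lambda_z\E[ud_{z'}]=\lambda_z\E[\omega_{ij}d_{z'}]=0.
\]
This is \eqref{eq:orth} with $m^\circ$ in place of $m^*$, so \eqref{eq:pyth} holds for $m^\circ$. Finally, $\xi_{zj}(A)$ and $\omega_{ij}$ are never zero, so the last term of \eqref{eq:pyth} vanishes exactly when $d_0=d_1=0$ almost surely.
\end{proof}

In both examples, $J=4$, $e_2=1/3$, $e_3=2/3$ and $f(x,y)=x-y$. The variables $X_i$ and $\eta_i$ are independent and uniform on $\{-1,1\}$, and $X_i$ is the only covariate in period 2. Neither the outcomes nor the working functions depend on $z$. The first term of \eqref{eq:var} is then zero, and $Q_{ij}=\frac92R_{ij}(1)$.

\begin{example}[The h-cATE in one period]\label{ex:one}
Let $\cS=\{2\}$, $N_{i2}=1$ and $N_{i3}=2-\eta_i$, so that $\omega_{i2}=1/(3-\eta_i)$. Let $\Y_{i2}(z)=X_i\eta_i$, which gives $m^*_{z2}=0$. For $m_{z2}=tX_i$, we have $R_{i2}(z)=X_i(\eta_i-t)/(3-\eta_i)$, and $\sigma^2(m)$ is a fixed positive multiple of
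\[
\E[R_{i2}(z)^2]=\frac{(1-t)^2}{8}+\frac{(1+t)^2}{32}.
\]
This equals $5/32$ at $t=0$ and $1/10$ at $t=3/5$. The latter choice has $\sigma^2(m)=\frac{16}{25}\sigma^2(m^*)$.
\end{example}

\begin{example}[The overall effect with unit weights]\label{ex:two}
Let $\cS=\{2,3\}$, let all sizes and weights equal $1$, and let period 3 have no covariate. Take $\Y_{i2}(z)=0$ and $\Y_{i3}(z)=X_i$, which gives $m^*=0$. For $m_{z2}=tX_i$ and $m_{z3}=0$, the residuals are $-tX_i$ and $X_i$, and \eqref{eq:var} gives $\sigma^2(m)=\frac98(t^2-t+1)$. At $t=1/2$ this is $\frac34\sigma^2(m^*)$.
\end{example}

\section{Proof of Proposition \ref{prop:fit}}\label{app:fit}

\begin{proof}
Since $\widehat\mu(z)$ is a convex combination of the $\widehat\mu_j(z)$, it suffices to treat one pair $(z,j)$. Adding a function $g$ to $m_{zj}$ changes $\widehat\mu_j(z)$ by
\[
\Delta(g)=\frac1{\omega_j}\sum_i\Big\{1-\frac{\I(Z_{ij}=z)}{\widehat\pi_j(z)}\Big\}\omega_{ij}g(B_{ij}).
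\]
This is linear in $g$, and the factor in braces is at most $1/\widehat\pi_j(z)$ in absolute value. By Lemma \ref{lem:group}, $\Delta(g)\pto0$ for every fixed $g$ with $\omega_{ij}g(B_{ij})$ integrable.

For $\delta>0$ smaller than the radius of $K$, put $\rho_\delta(b)=\sup_{\|\beta-\beta_0\|\le\delta}\|\dot m_{zj}(b;\beta)-\dot m_{zj}(b;\beta_0)\|$. The event $\|\widehat\beta-\beta_0\|\le\delta$ has probability tending to one, and on it the mean value theorem gives
\[
\big|\Delta\{m_{zj}(\cdot\,;\widehat\beta)-m_{zj}(\cdot\,;\beta_0)\}\big|
\le\|\widehat\beta-\beta_0\|\left[\big\|\Delta\{\dot m_{zj}(\cdot\,;\beta_0)\}\big\|+\frac{\sum_i\omega_{ij}\rho_\delta(B_{ij})}{\widehat\pi_j(z)\,\omega_j}\right].
\]
By Lemma \ref{lem:group}, the bracket converges in probability to $\E[\omega_{ij}\rho_\delta(B_{ij})]/\{\pi_j(z)\E[\omega_{ij}]\}$. By dominated convergence, this limit tends to zero as $\delta\downarrow0$.
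\end{proof}

\end{document}
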